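# Adaptive Layer Sampling Can Overfit on Smooth Convex Losses: A Logarithmic Threshold for Sparse-Layer Fine-Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse-Layer SAM (SL-SAM) updates a random subset of layers, adapts the sampling probabilities with a bandit, and does not reweight the update. Its analysis uses only a floor on these probabilities. We show that a floor does not ensure generalization. We construct a two-layer problem whose losses are convex, smooth and Lipschitz and share a minimizer. With $n$ examples and step size $n^{-1/2}$, SL-SAM has vanishing training loss and constant population risk after $O(\log n)$ epochs. This holds for every fixed floor in $(0,1/3]$, every fixed bandit rate and every perturbation radius in $[0,1]$, with gradient steps or Adam steps without weight decay.

We then determine how much adaptation is safe on smooth convex realizable problems. Take gradient steps, a small or zero radius, a fixed number of layers and $O(\log n)$ epochs. Every sampler, however it uses the data, has vanishing risk if its log-probabilities have total variation at most $(\ln n)/25$. Variation $O(\log n)$ already permits constant risk. In the same setting, importance weights give risk $O(n^{-1/2})$ for every sampler.

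## I. Introduction

Fine-tuning usually makes many passes over a small training set, so a fine-tuning method has to be judged on unseen data. Cheng et al. [1] recently proposed SL-SAM, a cheaper form of Sharpness-Aware Minimization (SAM) [2]. It perturbs and updates only a sampled subset of the layers, and a bandit driven by gradient norms chooses the sampling probabilities. They state an $O(T^{-1/4})$ stationarity rate, in which the sampler enters only through its smallest probability. They also report experiments in which the method generalizes about as well as SAM.

When examples are reused, however, a stationarity rate describes only the training objective. The natural improvement is a guarantee for the population objective. Smooth convex losses are the first case to try, since both SGD and uniformly sampled coordinate descent generalize there [3]–[5]. This leads to the question:

<p align="center"><i>How much can a layer sampler adapt before it destroys generalization?</i></p>

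We measure adaptation by the total variation $V$ of the log-probabilities, and show that the threshold has order $\log n$. Table I gives an overview.

**Table I.** Worst-case average population risk on smooth convex realizable problems with two layers, gradient steps of size $n^{-1/2}$, radius zero and $\lceil 2C\ln n\rceil$ epochs. The constant $C$ is from Theorem 1.

| Sampler | Risk |
|---|---|
| Fixed probabilities | $O(n^{-1/2})$ |
| Any adaptive sampler with variation at most $V$ | $\tilde O(e^{4V}n^{-1/6})$ |
| An alternating schedule with $V=O(\log n)$ | $\Omega(1)$ |
| The bandit of SL-SAM | $\Omega(1)$ |
| Any sampler, with importance weights | $O(n^{-1/2})$ |

The paper makes three contributions.

- **An Overfitting Example.** In dimension $O(n)$, the bandit of [1] leads to constant population risk and stays there. So does sampling in proportion to observed gradient norms. The example works at radius zero, so the sampler alone is responsible.
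- **A Threshold for Adaptation.** For a fixed number of layers, we bound the risk of every data-dependent sampler in terms of its variation. The threshold this gives matches the example up to a constant factor.
- **A Simple Repair.** With gradient steps and a small radius, dividing each update by its sampling probability removes the failure for every sampler.

## II. Related Work

### A. Generalization in Stochastic Convex Optimization

Stability explains why SGD generalizes on smooth convex losses [3], [4], [6]. For nonsmooth losses, Feldman [7] built bad empirical minimizers from nearly orthogonal vectors. Later works [8]–[10] steer gradient methods to such points, and the device of first storing the training set in the iterate appears in [9], [10]. We borrow both ideas. The steering in those works relies on nonsmoothness.

The closest smooth lower bound is due to Schliserman, Vansover-Hager and Koren [11]. They show that full-batch SAM with radius $\rho$ can have population risk $\Omega(\eta^2\rho^2T)$. That bound disappears as $\rho\to0$, whereas ours does not depend on $\rho$.

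Exponential sensitivity on smooth convex objectives is known for accelerated gradient descent [12] and for mirror descent [13]. The construction in [13], like ours, uses a clock coordinate. To turn sensitivity into constant risk, we must also control the direction that is amplified and carry it to constant size.

### B. Layer Sampling and Preconditioning

The bandit of [1] descends from JointSpar [14]. Importance weights are standard, and have been combined with adaptive layer sampling in [15]. Wang, Wu and Lei [5] prove generalization bounds for uniformly sampled coordinate descent and list nonuniform sampling as a future direction. Vary et al. [16] study the stability of multipass preconditioned SGD. In control theory, it is classical that switching between stable systems can cause instability [17]. To our knowledge, no earlier work shows that the choice of blocks alone can cause constant risk on smooth convex losses, or identifies how much variation this takes.

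## III. Methodology

We first describe the algorithm and the mechanism behind the example. We then give the construction and state the results.

### A. Preliminary: Sparse-Layer SAM

Let $z_1,\dots,z_n$ be independent samples from $\mathcal D$, and write
$$F(x)=\mathbb E_{z\sim\mathcal D}f(x,z),\qquad F_S(x)=\frac1n\sum_{i=1}^n f(x,z_i).$$
Step $t=0,1,\dots$ uses the example $\xi_t=z_{i_t}$. In each epoch the indices form a permutation of $[n]$. The permutations are arbitrary but independent of the data, and we condition on them. Throughout, $x_0=0$ and $\eta=n^{-1/2}$.

The parameter has $N$ layers. A *sampler* chooses $p_t\in[p_{\min},1]^N$ as any function of the training set and the earlier masks. The mask consists of conditionally independent variables $Z_{t,l}\sim\mathrm{Bernoulli}(p_{t,l})$. SL-SAM uses
$$r_t=\nabla f(x_t,\xi_t),\qquad \epsilon_{t,l}=\rho Z_{t,l}\frac{r_{t,l}}{\|r_{t,l}\|},\qquad g_t=\nabla f(x_t+\epsilon_t,\xi_t),$$
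with $0/0=0$. Layers with $Z_{t,l}=0$ are frozen, along with their optimizer state. Each active layer takes the coordinatewise step
$$m\leftarrow\beta_1m+(1-\beta_1)g_{t,l},\quad v\leftarrow\beta_2v+(1-\beta_2)g_{t,l}^2,\quad x_{t+1,l}=x_{t,l}-\frac{\eta\, m}{\sqrt{1+v/\varepsilon}},\tag{1}$$
starting from $m=v=0$. Here $\beta_1,\beta_2\in[0,1)$ and $\varepsilon\in(0,\infty]$ are fixed. For finite $\varepsilon$, this is the AdamW step of [1] with learning rate $\eta\sqrt\varepsilon$ and no weight decay. The case $\beta_1=0$, $\varepsilon=\infty$ is the *gradient step*.

Our example has $N=2$ and $p_{t,1}+p_{t,2}=1$. It covers three samplers.

**(B) The bandit** [1, Algorithm 2]. Let $G_t$ be the largest norm $\|r_{t,l}\|$ among the active layers, and put
$$\tilde k_{t,l}=Z_{t,l}\left(\frac{G_t^2}{p_{\min}^2}-\frac{\|r_{t,l}\|^2}{p_{t,l}^2}\right).$$
Then $p_{t+1}$ is the KL projection of $(p_{t,l}e^{-\alpha\tilde k_{t,l}/p_{t,l}})_l$ onto $\{p:p_1+p_2=1,\ p_l\ge p_{\min}\}$.

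**(P) Proportional sampling.** Let $\hat r_l$ be the last observed gradient norm of layer $l$. Then $p_{t,1}$ is $\hat r_1/(\hat r_1+\hat r_2)$ clipped to $[p_{\min},1-p_{\min}]$, or $1/2$ when this ratio is undefined.

**(A) An alternating schedule**, which ignores the data and is specified in Section III-C.

The *variation* of a sampler over $T$ steps is
$$\sum_{t=0}^{T-2}\max_l\left|\ln\frac{p_{t+1,l}}{p_{t,l}}\right|.$$

### B. Motivation

Without importance weights, the mean update of layer $l$ at radius zero is $-\eta p_{t,l}\nabla_l f$. On a smooth convex loss, this map is nonexpansive in the norm $(\sum_l\|x_l\|^2/p_{t,l})^{1/2}$. But the norm changes whenever the probabilities do.

> *Each change of the sampling distribution can multiply a small displacement by a constant. Logarithmically many changes can make a polynomially small trace of the training set macroscopic.*

Here is the calculation behind this principle. Fix $q\in(1/2,1)$ and $a\in((1-q)/q,1)$. For $\gamma>1$, put
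$$\tau=\frac{\gamma-a}{q},\qquad \Lambda=\frac{q}{1-q}\cdot\frac{1-\gamma a}{\gamma-a}.$$
Fix $\gamma$ so close to $1$ that $\Lambda a>1$. Then
$$(1,a)+\tau\big(-(1-q)\Lambda,\ q\big)=\gamma\,(a,1).\tag{2}$$
The left side describes descent on the convex function $|\Lambda Y-Y'|$ for time $\tau$, when $Y$ and $Y'$ are sampled at rates $1-q$ and $q$. The result is the starting point with its coordinates swapped and enlarged by $\gamma$. We can now exchange the roles of the layers and repeat.

### C. The Hard Instance

**Parameters.** Let $l_k=1$ for odd $k$ and $l_k=2$ for even $k$, and let $l_k'=3-l_k$. The instance depends on the sampler only through $q$ and a choice of layers $h(k)$.

- For (B), take $q=1-p^*$ and $h(k)=l_k$. Here $p^*\in(p_{\min},1/2)$ solves $p^2(1-p)=p_{\min}^2$; see Lemma 3.
- For (P) and (A), take $q=1-p_{\min}$ and $h(k)=l_k'$.

Choose $a,\gamma,\tau,\Lambda$ as above, and let $\delta>0$ be a small constant depending only on $p_{\min}$. Set
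$$T_0=\Big\lceil\frac{16n\ln n}{p_{\min}}\Big\rceil,\qquad \mu=\frac1{\eta T_0},\qquad K=\Big\lceil\frac{4\ln n}{\ln\gamma}\Big\rceil,$$
$$\theta=n^{-3},\qquad\sigma_0=n^{-2/5},\qquad\sigma_1=n^{-3/10},\qquad H=n^{-1/4}.$$
The amplitudes are $A_k=\delta^3\gamma^{k-K-1}$ for $1\le k\le K+1$, and $A_{-1}=A_0=A_1$. Thus $A_1\le n^{-4}$ and $A_{K+1}=\delta^3$.

The phase lengths are $\Delta_{-1}=\Delta_0=1/4$ and $\Delta_k=1/(4(K+1-k)^2)$ for $1\le k\le K$. Put $e_{-1}=0$ and $e_{k+1}=e_k+\Delta_k$, so that $e_{K+1}<1$. For $-1\le k\le K$, *phase $k$* consists of the steps with $e_k\le t/T_0<e_{k+1}$. The remaining steps $t\le4T_0$ form phase $K+1$.

Let $q_{k,l}=q$ for $l=l_k'$, and $q_{k,l}=1-q$ for $l=l_k$. Sampler (A) uses $p_{t,l}=q_{k,l}$ in phase $k$ and keeps its last value afterwards. Its variation is $O(\log n)$.

**Data and variables.** Let $\mathcal D$ be uniform on $[2n]$, and let $D=\lceil400n/a^2\rceil$. For each $B\subseteq[2n]$ choose $\phi_B\in\{\pm D^{-1/2}\}^D$ so that
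$$|\langle\phi_B,\phi_{B'}\rangle|\le a/8\qquad(B\ne B').$$
Such vectors exist: by Hoeffding's inequality, random signs fail with probability at most $2^{4n}e^{-Da^2/128}<1$.

Layer $l$ contains $c_l\in\mathbb R$, $w_l\in\mathbb R^{2n}$ and $y_l\in\mathbb R^D$. Layer 1 also contains $u\in\mathbb R^{2n}$. We call $c=c_1+c_2$ the *clock*.

For a convex function $\psi$ of the other variables, define the *gate*
$$\Gamma_k[\psi]=\max\{\psi,b_k(c)\}+\frac{c}{\delta\Delta_k},\qquad b_k(c)=3-\frac{\min\{c-e_k,\ e_{k+1}-c\}}{\delta\Delta_k}.$$
A gate is jointly convex. Its purpose is to expose $\psi$ only while the clock is in $[e_k,e_{k+1}]$. We use the following functions $\psi_k$, with weights $\lambda_k$.

**Step ①: Record the training set.** For the example $z$, let $\psi_{-1}=-u_z$ and $\lambda_{-1}=n^{-2}$.

**Step ②: Write a small copy of its code.** Let $\lambda_0=4\mu A_1$ and
$$\psi_0=\max_{B\subseteq[2n]}\Big\{\sum_{z'\in B}(u_{z'}-\theta)-\Big\langle\phi_B,\ \frac{y_1}{q}+\frac{a\,y_2}{1-q}\Big\rangle\Big\}.$$

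**Step ③: Amplify the copy.** For $1\le k\le K$, let $\psi_k=\|\Lambda y_{l_k}-y_{l_k'}\|$ and $\lambda_k=\mu\tau A_k/\Delta_k$.

**The loss.** Define
$$\Psi_z=\mu(7-c)_++\sum_{k=-1}^K\lambda_k\Gamma_k[\psi_k]+\sigma_1H\sum_{k=0}^K\Gamma_k\Big[-\frac{w_{h(k),z}}H\Big]+\sigma_0H\sum_{l=1}^2\max\Big\{-\frac{w_{l,z}}H,\ c-6\Big\}.\tag{3}$$
The first term drives the clock. We call the terms in the first sum the *main gates*. The second sum signals to the sampler through the gradient norms, and the third absorbs the SAM perturbation. Unseen examples are penalized through
$$\ell_z=\max_{B\not\ni z}\big(\langle\phi_B,y_1\rangle-a\delta^3/2\big)_+.$$
With the Moreau envelope $M[\psi](x)=\min_{x'}\{\psi(x')+\frac12\|x-x'\|^2\}$, the loss is
$$f(x,z)=M[\Psi_z](x)-\min\Psi_z+M[\ell_z](x).\tag{4}$$

### D. Theoretical Analysis

**Assumption 1 (Smooth convex losses).** Each $f(\cdot,z)$ is nonnegative and convex, with an $L$-Lipschitz gradient.

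**Assumption 2 (Realizability).** Some $x^*$ with $\|x^*\|\le R$ satisfies $f(x^*,z)=0$ for all $z$.

**Theorem 1.** *Fix $p_{\min}\in(0,1/3]$. There are $C,c_0>0$, depending only on $p_{\min}$, such that the following holds for each of (B), (P) and (A) and all large $n$.*

*The loss (4) has dimension at most $Cn$, is $2$-Lipschitz, and satisfies Assumptions 1 and 2 with $L=2$ and $R=5$. Run (1) with any fixed $\beta_1,\beta_2,\varepsilon$, any $\rho\in[0,1]$ and, for (B), any $\alpha\in[n^{-1/3},n^{1/2}]$. With probability $1-o(1)$, simultaneously for all $t\ge Cn\ln n$,*
$$F_S(x_t)\le n^{-1/2},\qquad F(x_t)\ge c_0,\qquad\|\nabla F(x_t)\|\ge c_0.$$

For the upper bounds, write $\mathcal R_T=\frac1T\sum_{t<T}\mathbb E F(x_t)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\eta\le p_{\min}/(2L)$. Run SL-SAM with gradient steps for $T=En$ steps, where $1\le E\le n$ is an integer and $0\le\rho\le n^{-3/4}/E$. If the sampler has variation at most $V$ almost surely, then*
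$$\mathcal R_T=O\big(e^{4V}E\,n^{-1/6}\ln^2n\big).$$
*If the probabilities are also fixed in advance, then $\mathcal R_T=O(e^{2V}n^{-1/2})$. The constants depend only on $L,R,N,p_{\min}$.*

**Corollary 1.** *Take $N=2$, $L=2$, $R=5$, a fixed $p_{\min}\le1/3$, gradient steps, $E=\lceil2C\ln n\rceil$ and $\rho\le n^{-3/4}/E$. Consider the supremum of $\mathcal R_T$ over problems satisfying Assumptions 1 and 2 and samplers of variation at most $V$. It tends to zero if $V\le(\ln n)/25$. For some $C'=C'(p_{\min})$ and all large $n$, it is at least $c_0/3$ if $V\ge C'\ln n$.*

The first claim follows from Theorem 2 because $4/25<1/6$. The second follows from Theorem 1 for sampler (A), applied to the second half of the run.

**Remark 1.** The theorem of [1] concerns the objective from which the minibatches are drawn, so Theorem 1 limits its extension to unseen data. Also, Assumption 1 is ordinary smoothness. The coordinatewise condition in [1], read literally, rules out all interaction between coordinates, and our example does not satisfy it.

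**Remark 2.** In our example, the bandit gives the layer with the dominant gradient a probability near $p^*<1/2$. This happens because $G_t$ depends on the mask. Sampler (P) does favor the dominant layer and overfits as well, so the failure does not depend on this feature of (B).

## IV. Extension: Importance-Weighted Updates

Section III-B suggests keeping the mean update independent of the sampler. Replace the gradient step by
$$x_{t+1,l}=x_{t,l}-\eta\,\frac{Z_{t,l}}{p_{t,l}}\,g_{t,l}.\tag{5}$$
This needs no additional gradients.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\eta$, $E$ and $\rho$ as in Theorem 2. For every sampler, whatever its variation, update (5) satisfies $\mathcal R_T=O(n^{-1/2})$. The constant depends only on $L,R,N,p_{\min}$.*

In particular, on the loss (4) at radius zero, the same bandit with the same step size has constant risk without the weights and risk $O(n^{-1/2})$ with them.

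## V. Conclusion

A floor on the layer probabilities does not make adaptive layer sampling generalize, even on smooth convex realizable problems. In the setting of Corollary 1, the safe amount of variation has order exactly $\log n$, and importance weights remove the restriction. These are asymptotic worst-case results, with a small constant $c_0$, and they make no claim about the benchmarks in [1]. The sharp constant in the threshold remains open, as do upper bounds for Adam steps.

## Appendix A. Detailed Proof of Theorem 1

In this appendix, constants in $O(\cdot)$ depend only on $p_{\min}$. We first take $\delta$ small, and then $n$ large. The symbol $\nu$ denotes any quantity bounded in absolute value by a constant times $n^{-1/100}$. That constant may also depend on $\delta,\beta_1,\varepsilon$, but not on $t,k,\alpha,\rho$. We often use
$$K=O(\ln n),\qquad 1/\Delta_k=O(\ln^2n),\qquad\mu=\Theta(n^{-1/2}/\ln n).$$

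Put $\bar\Delta_k=\Delta_k$ for $1\le k\le K$, $\bar\Delta_{-1}=\bar\Delta_0=\Delta_1$ and $\bar\Delta_{K+1}=\Delta_K$. This sequence is nondecreasing, and
$$\bar\Delta_k\le\Delta_j\quad(k\le j\le K),\qquad\bar\Delta_k\le4\Delta_{k-1}\quad(k\ge0).\tag{6}$$
A step $t$ in phase $k\le K$ is *central* if $e_k+5\delta\Delta_k\le t/T_0\le e_{k+1}-5\delta\Delta_k$.

Let $B^*=\{z_1,\dots,z_n\}$ and $\phi=\phi_{B^*}$. Let $\mathcal F_t$ be generated by the training set and the masks before step $t$. Both $p_t$ and $r_t$ are $\mathcal F_t$-measurable.

We use standard facts about the Moreau envelope of a finite convex function $\psi$. It is convex and $1$-smooth, lies below $\psi$, and has the same infimum and minimizers. Its gradient $\zeta$ at $x$ satisfies $\zeta\in\partial\psi(x-\zeta)$.

We also record how a gate behaves. The clock component of any subgradient of $\Gamma_k[\psi]$ lies in $[0,2/(\delta\Delta_k)]$. The remaining components lie in $\omega\,\partial\psi$ for some $\omega\in[0,1]$. At a point where $|\psi|<1$:

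- If $c\le e_k+2\delta\Delta_k$ or $c\ge e_{k+1}-2\delta\Delta_k$, then $b_k\ge1$ and $\omega=0$. The gate is *closed*. In the first case, its clock component is also zero.
- If $e_k+4\delta\Delta_k\le c\le e_{k+1}-4\delta\Delta_k$, then $b_k\le-1$ and $\omega=1$. The gate is *open*.

**Lemma 1.** *Every subgradient $\zeta$ of $\Psi_z$ has the following properties.*

*(a) Its $w$-part is nonpositive, is supported on $w_{1,z},w_{2,z}$, and has entries of size at most $(K+2)\sigma_1$. Also $\|\zeta^u\|_1\le2n^{-2}$ and $\|\zeta^y\|=O(\delta^3\mu)$.*

*(b) Its $c_1$ and $c_2$ components have a common value $\zeta^c$. All terms of (3) except the first contribute nonnegatively to it. The $w$-terms and the main gates of index at most $k$ contribute $O(\delta^2\bar\Delta_k\mu)$ in total. In particular, $|\zeta^c|\le\mu$, with $\zeta^c<0$ for $c<7$ and $\zeta^c\ge0$ for $c>7$.*

*Moreover, $f$ is $2$-Lipschitz and satisfies Assumptions 1 and 2 with $L=2$ and $R=5$.*

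*Proof.* Part (a) follows from (3), using $\lambda_{-1}+2n\lambda_0\le2n^{-2}$ and $\sum_{k\ge0}\lambda_k=O(\delta^3\mu)$.

For (b), the $w$-terms contribute at most $O(n^{-11/20}\ln^3n/\delta)=\nu\mu$. The main gates $-1$ and $0$ also contribute $\nu\mu$. For $1\le k\le K$, put $j=K+1-k$. The main gates $1,\dots,k$ contribute at most
$$32\tau\delta^2\mu\sum_{i\ge j}i^4\gamma^{-i}\le\frac{32\tau\delta^2\mu}{j^2}\sum_{i\ge1}i^6\gamma^{-i}=O(\delta^2\Delta_k\mu).$$
For small $\delta$, the sum of all these contributions is at most $\mu/2$. This proves (b).

Let $\chi(c)$ be obtained from (3) by replacing the outer maximum in every gate, and each maximum in the last sum, by its clock branch. This function does not depend on $z$, and $\Psi_z\ge\chi$. By the same slope bounds, $\chi$ is $\mu$-Lipschitz and is minimized at $7$.

Let $x^*$ have $c_1=c_2=7/2$ and all other entries zero. Then $\|x^*\|<5$, $\Psi_z(x^*)=\chi(7)$ and $\ell_z(x^*)=0$. Hence $f\ge0$ and $f(x^*,z)=0$. Finally, $\ell_z$ is $1$-Lipschitz and $\Psi_z$ is $\nu$-Lipschitz. ∎

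**Lemma 2.** *Consider one coordinate, started at zero and updated by (1), with gradients $g_i$ and masks $Z_i$.*

*(a) Its total movement before time $t$ is at most $\eta\sum_{i<t}Z_i|g_i|$.*

*(b) If $t\le4T_0$ and $|g_i|\le\bar g\le\mu$ for $i<t$, its value at time $t$ is $-\eta\sum_{i<t}Z_ig_i+\nu\bar g/\mu$.*

*(c) Let $\bar m,\bar g\ge0$. If its momentum is at most $\bar m$ and its next $j$ gradients are at most $\bar g$, it decreases over those steps by at most $\eta\bar m/(1-\beta_1)+\eta j\bar g$. The same holds with all signs reversed.*

*If all gradients of $y_l$ are multiples of $\phi$, then $y_l=Y_l\phi$, and these statements apply to $Y_l$.*

*Proof.* Sum over the active steps. The momentum recursion gives
$$\sum|m_i|\le\sum|g_i|,\qquad\sum m_i=\sum g_i-\frac{\beta_1}{1-\beta_1}m_{\rm last}.$$
The factor $(1+v/\varepsilon)^{-1/2}$ lies in $(0,1]$, which proves (a).

In (b), that factor is at least $1-\mu^2/\varepsilon$. The error is therefore at most $\eta\bar g\big((1-\beta_1)^{-1}+4T_0\mu^2/\varepsilon\big)=\nu\bar g/\mu$.

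In (c), the momentum after $i$ further active steps is at most $\beta_1^i\bar m+\bar g$. Summing gives the claim.

Finally, all entries of $\phi$ have the same magnitude. Thus $v$ is constant across the block $y_l$, and $Y_l$ follows (1) with $D\varepsilon$ in place of $\varepsilon$. ∎

For $0\le k\le K$, say that a step $t$ in phase $k$ *carries the signal* if
$$\sigma_1\le\|r_{t,h(k)}\|\le\sigma_1+2\sigma_0,\qquad\|r_{t,3-h(k)}\|\le2\sigma_0.\tag{7}$$
Let $I_k$ be the longest initial segment of the central steps of phase $k$ on which (7) holds. Then $\{t\in I_k\}\in\mathcal F_t$.

**Lemma 3.** *For each of the three samplers, $\mathbb E\sum_{t\in I_k}|p_{t,l}-q_{k,l}|=\nu T_0$.*

*Proof.* For (A), the sum is zero. For (P), we have $p_{t,h(k)}=1-p_{\min}$ on $I_k$ once both layers have been active within $I_k$. The expected wait is at most $2/p_{\min}$.

For (B), write $h=h(k)$, $h'=3-h$, $p=p_{t,h}$ and $\vartheta_t=\ln(p/(1-p))$. In two coordinates, the KL projection normalizes and then clips. Hence $\vartheta_{t+1}$ is $\vartheta_t+\alpha X_t$ clipped to a fixed interval, where
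$$X_t=\frac{\tilde k_{t,h'}}{1-p}-\frac{\tilde k_{t,h}}p.$$
Under (7), $G_t=\|r_{t,h}\|$ whenever $h$ is active, and $G_t\le2\sigma_0$ when only $h'$ is active. The masks are independent, so $|X_t|=O(\sigma_1^2)$ and
$$\mathbb E[X_t\mid\mathcal F_t]=\sigma_1^2\big(U(p)+O(n^{-1/10})\big),\qquad U(p)=\frac1{p^2}-\frac{1-p}{p_{\min}^2}.$$

The function $p^2(1-p)$ increases up to $2/3$ and then decreases. It is below $p_{\min}^2$ at $p_{\min}$. Since $p_{\min}\le1/3$, it is above $p_{\min}^2$ at both $1/2$ and $1-p_{\min}$. Thus $U$ has exactly one zero $p^*$ in $[p_{\min},1-p_{\min}]$. This zero is simple and lies below $1/2$, and $U$ changes from positive to negative there.

Let $\vartheta^*$ be the log-odds of $p^*$, and put $\Phi_t=(\vartheta_t-\vartheta^*)^2$. By compactness, $(\vartheta_t-\vartheta^*)U(p)\le-\kappa\Phi_t$ for some $\kappa=\kappa(p_{\min})>0$. Clipping does not increase the distance to $\vartheta^*$. So for $t\in I_k$,
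$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t-2\kappa\alpha\sigma_1^2\Phi_t+O\big(\alpha\sigma_1^2n^{-1/10}+\alpha^2\sigma_1^4\big).$$
Multiply by the indicator of $t\in I_k$, take expectations and telescope. Since $\Phi_t=O(1)$ and $n^{-14/15}\le\alpha\sigma_1^2\le n^{-1/10}$,
$$\mathbb E\sum_{t\in I_k}\Phi_t=O\big(n^{14/15}+T_0n^{-1/10}\big)=O(T_0n^{-1/15}).$$
As $|p-p^*|\le\sqrt{\Phi_t}$, the Cauchy–Schwarz inequality finishes the proof. ∎

We now define the ideal path $Y^\circ=(Y_1^\circ,Y_2^\circ)$ on $[0,4]$. It is zero up to $e_0$. At $e_k$, for $1\le k\le K+1$, its entries are $Y^\circ_{l_k}=A_k$ and $Y^\circ_{l_k'}=aA_k$. It is linear between these points and constant after $e_{K+1}$. Checking the endpoints gives
$$\Lambda Y^\circ_{l_k}-Y^\circ_{l_k'}\ge(\Lambda a-1)A_k\quad\text{on }[e_k,e_{k+1}],\qquad1\le k\le K.\tag{8}$$

Let $t$ be in phase $k$, and let $s\in\{1,2\}$. Call a point *$(t,s)$-regular* if:

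- **(R1)** $|c-t/T_0|\le s\delta\bar\Delta_k/5$.
- **(R2)** $y_l=Y_l\phi$ with $|Y_l-Y_l^\circ(t/T_0)|\le s\sqrt\delta A_k$, for $l=1,2$.
- **(R3)** $\|u\|_1\le s/8$. If $k=0$, then also $u_z\ge(2-s/5)\theta$ for $z\in B^*$, and $u_z\le s\theta/5$ for $z\notin B^*$.

**Lemma 4.** *Let $t$ be in phase $k$, let $x$ be $(t,2)$-regular, and let $z\in B^*$. Then $\zeta=\nabla f(x,z)$ belongs to $\partial\Psi_z(x-\zeta)$, and*
$$\zeta^c=-\mu\big(1-O(\delta^2\bar\Delta_k)\big).$$
*The $(u,y)$-part of $\zeta$ vanishes if $k=K+1$. Otherwise it is $\omega\lambda_k$ times the gradient of the linear function*
$$\begin{cases}-u_z,&k=-1,\\[2pt] \sum_{z'\in B^*}u_{z'}-\big\langle\phi,\ y_1/q+ay_2/(1-q)\big\rangle,&k=0,\\[2pt] \langle\phi,\ \Lambda y_{l_k}-y_{l_k'}\rangle,&1\le k\le K.\end{cases}$$
*Here $\omega\in[0,1]$, and $\omega=1$ if $t$ is central.*

*Proof.* Since $z\in B^*$, every set $B\not\ni z$ differs from $B^*$. The choice of the codes therefore gives
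$$\ell_z=0\quad\text{and}\quad\nabla M[\ell_z]=0\qquad\text{whenever }y_1=Y_1\phi,\ |Y_1|\le4\delta^3.\tag{9}$$
This applies at $x$, so $\zeta\in\partial\Psi_z(\hat x)$ for $\hat x=x-\zeta$. Lemma 1 gives $\|\hat u\|_1\le1/3$ and $\|\hat y\|=O(\delta^3)$. Hence $|\psi_j(\hat x)|<1$ for all $j$. It also gives
$$|\hat c-t/T_0|\le\delta\bar\Delta_k/2.\tag{10}$$
By (6), all main gates $j\ne k$ are closed at $\hat x$, and those with $j>k$ have zero clock component. Gate $k$ is open if $t$ is central. Lemma 1(b) now gives the formula for $\zeta^c$. The cases $k=-1$ and $k=K+1$ follow as well.

Suppose $k=0$. Only gate $0$ acts on $(u,y)$, so $|\hat u_{z'}-u_{z'}|\le\lambda_0$ and $\|\hat y\|=O(A_1)$. Therefore $\hat u_{z'}-\theta\ge\theta/2$ on $B^*$, and $\hat u_{z'}-\theta\le-\theta/2$ off $B^*$. In the sum defining $\psi_0$, the set $B^*$ beats every other set by at least $\theta/2$. The inner product is only $O(n^{-4})$, so $B^*$ is the unique maximizer.

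Suppose $1\le k\le K$. The components of $\zeta$ in $(y_{l_k},y_{l_k'})$ are $\omega\lambda_k(\Lambda e,-e)$, where $e$ is a subgradient of the Euclidean norm at
$$\hat d=d-\omega\lambda_k(\Lambda^2+1)e,\qquad d=\Lambda y_{l_k}-y_{l_k'}.$$
By (8) and (R2), $d$ is a positive multiple of $\phi$ with length at least $(\Lambda a-1)A_k/2$. Since $\lambda_k=\nu A_k$, we have $\hat d\ne0$ and $e=\hat d/\|\hat d\|$. The display then shows that $d$ is a positive multiple of $e$. Thus $e=\phi$. ∎

**Proof of Theorem 1.** The dimension is $2+6n+2D=O(n)$, and Lemma 1 gives the stated properties of the loss.

*The good event.* With probability $1-o(1)$, all of the following hold.

1. For $l=1,2$ and all $t\le4T_0$, we have $|\sum_{i<t}(Z_{i,l}-p_{i,l})|\le\sqrt{T_0}\ln n$. This follows from Azuma's inequality and a union bound.
2. For $l=1,2$ and $0\le k\le K$, we have $\sum_{i\in I_k}|p_{i,l}-q_{k,l}|\le\delta\Delta_kT_0$. By Lemma 3 and Markov's inequality, this fails with probability at most $\nu\ln^3n$.
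3. Every training index is used at a central step of phase $-1$ with layer 1 active. These steps contain at least $T_0/(8n)-2$ full epochs. The failure probability is at most $n(1-p_{\min})^{T_0/(8n)-2}=O(1/n)$.
4. No value occurs $\lceil\ln n\rceil$ or more times in the training set. The failure probability is at most $2n/\lceil\ln n\rceil!$.

We work on this event. We show by induction that $x_t$ is $(t,1)$-regular for all $t\le4T_0$. This holds at $t=0$. Suppose it holds at every step $i<t$.

*The gradients at earlier steps.* Fix $i<t$, in phase $j$. Lemma 4 applies to $r_i$. By property 4, each value has been used $O(\ln^2n)$ times. Lemmas 1(a) and 2(a) then bound every entry of $w$ by $\sigma_1$. At $x_i-r_i$, the entries of $w$ thus have size at most $(K+3)\sigma_1<H$.

By (10), the signal gates with index different from $j$ are closed at this point. If $0\le j\le K$ and $i$ is central, signal gate $j$ is open. In the last sum of (3), both $w$-branches are strictly larger than the clock branch, because the clock is below $5$. The components of $r_{i,l}$ outside $w$ have norm at most $2\mu\le\sigma_0$. Consequently $\|r_{i,l}\|\ge\sigma_0$ for both layers, and every central step $i<t$ of phases $0,\dots,K$ carries the signal.

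It follows that $\epsilon_{i,l}$ is $r_{i,l}$ times a scalar in $[0,1/\sigma_0]$. The perturbation therefore has the following effects:

- It moves the clock by at most $2\mu/\sigma_0=\nu$.
- It moves $y_l$ along $\phi$ by $O(\lambda_j/\sigma_0)=\nu A_j$ if $0\le j\le K$, and does not move $y_l$ otherwise.
- It moves $u$ by $\nu$ in $\ell_1$ norm. In phase $0$, it moves each entry of $u$ by at most $\lambda_0/\sigma_0=\nu\theta$.

Thus $x_i+\epsilon_i$ is $(i,2)$-regular, and Lemma 4 also describes $g_i$.

*Verification of (R1).* Let $k$ be the phase of $t$. Lemmas 2(b) and 4, property 1, and $p_{i,1}+p_{i,2}=1$ give
$$c(t)=\frac1{T_0}\sum_{i<t}(Z_{i,1}+Z_{i,2})+O(\delta^2\bar\Delta_k)+\nu=\frac t{T_0}+O(\delta^2\bar\Delta_k)+\nu.$$
This implies (R1).

*Verification of (R2).* All earlier $y$-gradients are multiples of $\phi$, with size $O(\mu A_k/\Delta_1)$ and at most $\mu$. Write $g^Y_{i,l}$ for their coefficients. Lemma 2 gives $y_l(t)=Y_l(t)\phi$ and
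$$Y_l(t)=-\eta\sum_{i<t}Z_{i,l}\,g^Y_{i,l}+O(\delta A_k).$$

Consider the part of this sum that lies in a phase $j\in\{0,\dots,K\}$. Replace $\omega$ by $1$ and $Z_{i,l}$ by $q_{j,l}$. There are $O(\delta\Delta_jT_0)$ noncentral steps. The central steps before $t$ form an interval contained in $I_j$, so properties 1 and 2 apply to them. The replacement thus changes the contribution of phase $j$ by
$$O(\eta\lambda_j\delta\Delta_jT_0)=O(\delta A_j).$$

After the replacement, each step contributes exactly $1/T_0$ times the slope of $Y_l^\circ$ in that phase. For $j=0$, this follows from $\lambda_0=\mu A_1/\Delta_0$. For $j\ge1$, it follows from (2). Rounding the ends of the phase costs $O(\eta\lambda_j)=\nu A_j$. The amplitudes grow geometrically, so
$$|Y_l(t)-Y_l^\circ(t/T_0)|=O\Big(\delta\sum_{j\le k}A_j\Big)=O(\delta A_k).$$
For small $\delta$, this implies (R2).

*Verification of (R3).* Lemmas 1(a) and 2(a) give $\|u(t)\|_1\le8\eta T_0n^{-2}=\nu$.

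Suppose $k=0$. For $z\notin B^*$, all earlier gradients of $u_z$ vanish, so $u_z=0$. For $z\in B^*$, its gradients in phase $-1$ lie in $[-n^{-2},0]$. By property 3, at least one active gradient equals $-n^{-2}$. At the end of that phase, the momentum is therefore nonpositive and
$$u_z\ge\tfrac12\eta(1-\beta_1)n^{-2}\ge3\theta.$$
By Lemma 2(c), phase $0$ lowers $u_z$ by at most $\eta T_0\lambda_0=4A_1\le\theta$. This proves (R3) and completes the induction.

*All later steps.* We have $c(4T_0)\in[3.9,4.1]$. The perturbation and the proximal displacement together move the clock by at most $2+2\mu$. By Lemma 1(b), $g_t^c<0$ when $c(t)\le4.5$, and $g_t^c\ge0$ when $c(t)\ge9.5$. One step changes $c$ by at most $2\eta\mu$. Apply Lemma 2(c), with $\bar m=\mu$ and $\bar g=0$, to each excursion into these two ranges. This gives
$$3.5\le c(t)\le10\qquad\text{for all }t\ge4T_0.$$

We claim that the $(u,y)$-gradients vanish from time $4T_0$ onward. Suppose they have vanished up to, but not including, time $t$. Then $\|u(t)\|_1=\nu$ still holds. Since time $4T_0$, the remaining momentum has moved $y_l$ only along $\phi$, and by at most $\eta\mu/(1-\beta_1)$. Hence
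$$y_1(t)=Y_1(t)\phi,\qquad\tfrac34a\delta^3\le Y_1(t)\le2\delta^3,\qquad\|y_2(t)\|\le2\delta^3.\tag{11}$$
So (9) applies, and all main gates are closed at $x_t-r_t$. Thus $r_t$ has zero $(u,y)$-part, and the perturbation leaves $(u,y)$ unchanged. The clock at $x_t+\epsilon_t-g_t$ still exceeds $1$, so the main gates are closed there too. This proves the claim, and (11) holds for all $t\ge4T_0$.

*The risks.* Fix $t\ge4T_0$. The $w$-gradients are always nonpositive, so $w\ge0$. At $x_t$, every gate therefore equals its clock branch. The last sum in (3) exceeds its clock branches by at most $5\sigma_0H$. For $z\in B^*$, (9) gives
$$f(x_t,z)\le\chi(c(t))-\chi(7)+5\sigma_0H\le4\mu\le n^{-1/2}.$$

For $z\notin B^*$, taking $B=B^*$ and using (11) gives $\ell_z(x_t)\ge a\delta^3/4$. If a nonnegative $1$-Lipschitz function is at least $b\in[0,1]$ at a point, its Moreau envelope is at least $b^2/2$ there. At least half of $[2n]$ lies outside $B^*$. With $\bar\ell=\mathbb E_zM[\ell_z]$, we obtain
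$$F(x_t)\ge\bar\ell(x_t)\ge c_0:=a^2\delta^6/64.$$

Finally, $\bar\ell$ is a convex function of $y_1$ that vanishes at zero, and $\|y_1(t)\|\le1/2$. Hence $\|\nabla\bar\ell(x_t)\|\ge2c_0$. The rest of $F$ is $\nu$-Lipschitz, so $\|\nabla F(x_t)\|\ge c_0$. ∎

## Appendix B. Detailed Proof of Theorems 2 and 3

In this appendix, constants depend only on $L,R,N,p_{\min}$. Every nonnegative $L$-smooth function $\varphi$ satisfies
$$\|\nabla\varphi(x)\|^2\le2L\varphi(x),\qquad\varphi(x)\le2\varphi(x')+L\|x-x'\|^2.\tag{12}$$

Let $\pi=(\pi_t)_{t<T}$ be a sequence in $[p_{\min},1]^N$ with variation at most $V$, and put $\pi_T=\pi_{T-1}$. Let $\Pi_t$ multiply layer $l$ by $\pi_{t,l}$. Define the *dense run*
$$x^\pi_0=0,\qquad x^\pi_{t+1}=x^\pi_t-\eta\Pi_t\nabla f(x^\pi_t,\xi_t).$$
Let $x^{\pi,i}$ be the same run with the steps $i_t=i$ skipped. Put
$$X_i(\pi)=\frac1E\sum_{t<T:\,i_t=i}\big[F(x_t^{\pi,i})-f(x_t^{\pi,i},z_i)\big],\qquad\mathcal G(\pi)=\frac1n\sum_{i=1}^nX_i(\pi).$$
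For deterministic $\pi$, the run $x^{\pi,i}$ does not depend on $z_i$. So $X_i(\pi)$ has mean zero given the other examples.

Let $V_t$ be the variation of $\pi$ up to time $t$, and define
$$|d|_t^2=e^{-V_t}\sum_l\|d_l\|^2/\pi_{t,l}.$$
Then $|d|_{t+1}\le|d|_t$ and $e^{-V}\|d\|^2\le|d|_t^2\le\|d\|^2/p_{\min}$.

For $d=x-x'$ and $e=\nabla f(x,z)-\nabla f(x',z)$, cocoercivity states that $\langle d,e\rangle\ge\|e\|^2/L$. Expanding the square therefore gives
$$|d-\eta\Pi_te|_t^2\le|d|_t^2-e^{-V_t}\frac\eta L\|e\|^2.\tag{13}$$
The next lemma carries the usual stability arguments [3], [4], [6] over to these norms.

**Lemma 5.** *For every training set, the following hold.*

*(a) $\frac1T\sum_{t<T}F(x_t^\pi)\le2\mathcal G(\pi)+O(e^{2V}n^{-1/2})$.*

*(b) $|X_i(\pi)|=O(e^V)$. With $\pi$ held fixed, replacing one example $z_j$, $j\ne i$, changes $X_i(\pi)$ by $O(e^{3V/2}\eta E)$.*

*(c) Let $\pi'$ be a sequence in $[p_{\min},1]^N$ with variation at most $2V$ and $|\pi'_{t,l}-\pi_{t,l}|\le2\varsigma$ for all $t,l$. Then $\|x_t^\pi-x_t^{\pi'}\|^2=O(e^{3V}\varsigma^2\eta T)$.*

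*Proof.* Write $f_t=f(x_t^\pi,\xi_t)$. Convexity, (12) and $\eta\le1/(2L)$ give
$$|x^\pi_{t+1}-x^*|_{t+1}^2\le|x_t^\pi-x^*|_t^2-\eta e^{-V}f_t.$$
Therefore
$$\|x_t^\pi-x^*\|^2=O(e^V),\qquad\eta\sum_{t<T}f_t=O(e^V).\tag{14}$$
The first bound also holds for runs with skipped steps. On the ball that it defines, losses are $O(e^V)$ and gradients are $O(e^{V/2})$.

(a) By (13), the distance $|x^\pi_t-x_t^{\pi,i}|_t$ can increase only at the $E$ steps with $i_t=i$. Each increase is at most $\eta\sqrt{2Lf_t}$. The Cauchy–Schwarz inequality and (14) give
$$\frac1n\sum_i\max_t\|x_t^\pi-x_t^{\pi,i}\|^2=O\Big(\frac{e^V\eta^2E}n\sum_tf_t\Big)=O\Big(\frac{e^{2V}\eta E}n\Big).$$
Applying (12) to $F$, and then to $f(\cdot,\xi_t)$, yields
$$\frac1T\sum_tF(x_t^\pi)\le2\mathcal G(\pi)+\frac4T\sum_tf_t+\frac{3L}T\sum_t\|x_t^\pi-x_t^{\pi,i_t}\|^2.$$
Both $1/(\eta T)$ and $\eta E/n$ are at most $n^{-1/2}$, which proves (a).

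(b) The bound on the losses gives $|X_i|=O(e^V)$. Replacing $z_j$ affects $E$ steps, each by $O(\eta e^{V/2})$. By (13), the iterates change by $O(e^V\eta E)$ in Euclidean norm. Multiplying by the gradient bound proves (b).

(c) The run $x^{\pi'}$ follows the recursion for $\pi$ with additive errors of norm at most $2\eta\varsigma\|\nabla f(x_t^{\pi'},\xi_t)\|$. By (12), (14) for $\pi'$, and the Cauchy–Schwarz inequality, these norms sum to $O(e^V\varsigma\sqrt{\eta T})$. By (13), the distance between the runs is at most $O(e^{V/2})$ times this sum. ∎

**Lemma 6.** *Take $\pi_t=p_t$ for SL-SAM with gradient steps. For update (5), take $\pi_t=(1,\dots,1)$ and $V=0$. In both cases, $\mathbb E\|x_t-x_t^\pi\|^2=O(e^{2V}n^{-1/2})$ for all $t\le T$.*

*Proof.* Both updates have the form $x_{t+1}=x_t-\eta W_tg_t$, where $W_t$ multiplies layer $l$ by $Z_{t,l}\pi_{t,l}/p_{t,l}$. Thus $\mathbb E[W_t\mid\mathcal F_t]=\Pi_t$. Put $d_t=x_t-x_t^\pi$, $\bar r_t=\nabla f(x_t^\pi,\xi_t)$ and
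$$d_t'=d_t-\eta\Pi_t(r_t-\bar r_t)-\eta(W_t-\Pi_t)r_t.$$
The last term has conditional mean zero, and the norm $|\cdot|_t$ is $\mathcal F_t$-measurable. By (13) and $\eta\le p_{\min}/(2L)$,
$$\mathbb E[|d_t'|_t^2\mid\mathcal F_t]\le|d_t|_t^2+e^{-V_t}\Big(\frac{\eta^2\|r_t\|^2}{p_{\min}}-\frac\eta L\|r_t-\bar r_t\|^2\Big)\le|d_t|_t^2+\frac{2\eta^2}{p_{\min}}\|\bar r_t\|^2.$$

Also $d_{t+1}=d_t'-\eta W_t(g_t-r_t)$, and $\|g_t-r_t\|\le L\rho\sqrt N$. So $D_t=(\mathbb E|d_t|_t^2)^{1/2}$ satisfies
$$D_{t+1}\le\sqrt{D_t^2+a_t}+O(\eta\rho),\qquad a_t=\frac{2\eta^2}{p_{\min}}\mathbb E\|\bar r_t\|^2.$$
Induction gives $D_t\le(\sum_{i<t}a_i)^{1/2}+O(\eta t\rho)$. The bound (14) holds for each realization of $\pi$, so $\sum_ta_t=O(\eta e^V)$. Finally, $(\eta T\rho)^2\le n^{-1/2}$ and $\mathbb E\|d_t\|^2\le e^VD_t^2$. ∎

**Lemma 7** (the moment bound of [18]). *Let $z_1,\dots,z_n$ be independent, and let $X_1,\dots,X_n$ be functions of them. Suppose that, for each $i$, $|X_i|\le M$ and $\mathbb E[X_i\mid(z_j)_{j\ne i}]=0$. Suppose also that changing one $z_j$ with $j\ne i$ changes $X_i$ by at most $\beta$. Then for every $k\ge2$,*
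$$\Big(\mathbb E\Big|\sum_iX_i\Big|^k\Big)^{1/k}\le12\sqrt2\,kn\beta\lceil\log_2n\rceil+4M\sqrt{kn}.$$

**Proof of Theorem 2.** First suppose that $p$ is fixed in advance. Then $\mathbb E\mathcal G(p)=0$. Lemmas 5(a) and 6, together with (12), give $\mathcal R_T=O(e^{2V}n^{-1/2})$.

For a general sampler, we approximate the realized sequence $p$ by a member of a small deterministic family. Let $\varsigma=n^{-1/3}$. Mark time zero. Then mark each time at which the variation accumulated since the previous mark exceeds $\varsigma$. There are at most $1+V/\varsigma$ marks.

At each mark, round every $\ln p_{t,l}$ up to a multiple of $\varsigma$, and hold these values until the next mark. The resulting sequence $\pi'$ lies in $[p_{\min},1]^N$ and satisfies $|\pi'_{t,l}-p_{t,l}|\le2\varsigma$. Rounding enlarges each jump by at most $\varsigma$, so $\pi'$ has variation at most $2V$.

Let $\mathcal N$ be the set of all sequences obtained in this way from sequences of variation at most $V$. Counting the marked times and their values gives
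$$|\mathcal N|\le\Big(T\big(1+\varsigma^{-1}\ln(1/p_{\min})\big)^N\Big)^{1+V/\varsigma}.$$
Thus $k=2+\ln|\mathcal N|$ is $O((V+1)n^{1/3}\ln n)$.

By Lemma 5(b), Lemma 7 applies to each member of $\mathcal N$ with $M=O(e^{2V})$ and $\beta=O(e^{3V}\eta E)$. Since $|\mathcal N|^{1/k}\le e$,
$$\mathbb E\max_{\pi\in\mathcal N}|\mathcal G(\pi)|\le e\max_{\pi\in\mathcal N}\big(\mathbb E|\mathcal G(\pi)|^k\big)^{1/k}=O\big(k\beta\ln n+M\sqrt{k/n}\big)=O\big(e^{4V}En^{-1/6}\ln^2n\big).$$
Lemma 5(a) holds for every realization, so it gives the same bound for $\frac1T\sum_t\mathbb EF(x_t^{\pi'})$.

Finally, Lemmas 5(c) and 6 give
$$\mathbb E\|x_t-x_t^{\pi'}\|^2=O\big(e^{2V}n^{-1/2}+e^{3V}\varsigma^2\eta T\big)=O\big(e^{3V}En^{-1/6}\big).$$
Applying (12) to $F$ completes the proof. ∎

**Proof of Theorem 3.** For update (5), the comparison sequence is $\pi_t=(1,\dots,1)$, whatever the sampler does. It is deterministic and has zero variation, so $\mathbb E\mathcal G(\pi)=0$. Lemmas 5(a) and 6, together with (12), give $\mathcal R_T=O(n^{-1/2})$. ∎
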